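# Sequential Sparse Matching Pursuit on Lossless Expanders: $O(k)$ Steps and No Sparsification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Sparse Matching Pursuit (SSMP), due to Berinde and Indyk, is greedy coordinate descent on $\|Ax-b\|_1$, interrupted by logarithmically many sparsification steps. We show that if $A$ comes from a graph in which sets of size up to $5k$ have 99% of the maximum possible expansion, then $4k$ greedy steps with no sparsification achieve the $\ell_1/\ell_1$ guarantee, for signals of any dynamic range. If each step is also charged one fifth of its length, the algorithm needs neither the greedy choice, nor $k$, nor a stopping rule. In any order of updates, the error reaches the noise level after $O(\log k)$ sweeps and stays there, provided that sets of size $O(k)$ have a fixed fraction above $4/5$ of the maximum expansion. No other charge lowers the constant $4/5$. Finally, SSMP without sparsification reaches the noise level, with a logarithmic factor more steps, for every matrix with the $\ell_1$ restricted isometry property of order $O(k)$ and constant below $1/6$.**

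## I. Introduction

In sparse recovery one observes $b=Ax+\mu$, where $A$ is an $m\times n$ matrix with $m\ll n$ and $\mu$ is noise, and one wants to approximate $x$. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. An estimate $y$ meets the $\ell_1/\ell_1$ guarantee if
$$\|x-y\|_1\le C\big(\sigma_k(x)+\|\mu\|_1\big).\tag{1}$$
Adjacency matrices of expander graphs allow (1) with $m=O(k\log(n/k))$. The decoder can be a linear program [2] or one of several near-linear time iterations [3], [4], [1].

The simplest of these to describe is SSMP [1]. It repeatedly makes the single-coordinate change that lowers $\|b-Ay\|_1$ the most. After $O(k)$ such steps it discards all but the $k$ largest entries of $y$ and begins another round. The analysis in [1] needs $O(\log(\|x\|_1/\eta))$ rounds, where $\eta$ is the noise level. A round is only shown to halve the error, and without the sparsification $y$ could grow too dense for expansion to be of any use.

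The experiments in [1] suggest that more is true. For random $\pm1$ signals, a single round of $4k$ steps was enough. They also expose a difficulty: for images, $k$ had to be tuned by hand. This raises two questions. How many steps does the descent really need? And does it need to be told anything about the signal?

We answer both for lossless expanders.

- **One round suffices.** On a $(5k,d,\epsilon)$-expander with $\epsilon\le1/100$, the first $4k$ steps of SSMP achieve (1) for every $x$ and $\mu$. Noiseless $k$-sparse signals are recovered exactly in $(1+8\sqrt\epsilon)k$ steps. No method that changes one coordinate at a time can use fewer than $k$.
- **No parameter is needed.** Charge each step $\lambda$ times its length. On an $(O(k),d,\epsilon)$-expander with $\epsilon<\min\{\lambda,(1-\lambda)/4\}$, the coordinates may then be updated in any order, and (1) holds at all times after $O(\log k)$ sweeps. The fixed choice $\lambda=1/5$ covers every $\epsilon<1/5$. Arbitrarily large errors in $sd$ measurements spoil only $O(s)$ coordinates, provided that sets of size $O(k+s)$ expand.
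- **The thresholds are sharp.** Descent in arbitrary order fails on some expanders as soon as $\epsilon>\min\{\lambda,(1-\lambda)/4\}$. For the greedy order the threshold is $(1-\lambda)/4$. Thus choosing the best update first provably helps.
- **Sparsification is unnecessary beyond expanders.** SSMP without it reaches the noise level in $O(k\log(2+\|x\|_1/\eta))$ steps for every RIP(1) matrix of order $O(k)$ with $\delta<1/6$.

All the upper bounds use one inequality on the overlap between columns (Lemma 5). It is natural to apply such an inequality to the current error. We also apply it to vectors that summarize a whole run: the number of updates of each coordinate, and the largest error that each coordinate ever has.

### A. Related work

**Sparse matrices.** EMP [3], SMP [4], SSMP [1] and expander iterative hard thresholding [5] are all given $k$. EMP already attains approximation factor $1+\epsilon$ in time $O(n\log(n/k))$, and we do not improve that running time. Our results show that plain descent, with no added mechanism, achieves (1). Every matrix that allows stable recovery satisfies RIP(1) with some distortion [7]. Price [6] analyzes SSMP, with sparsification, under RIP(1) alone.

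**Greedy algorithms.** Theorem 1 is an $\ell_1$ counterpart of Zhang's theorem [8] that Orthogonal Matching Pursuit needs $O(k)$ iterations under RIP(2). That algorithm refits all selected coordinates in every iteration. For ordinary $\ell_2$ matching pursuit, which does not refit, Luo, Spindler and Kück [9] obtain polynomial rates of convergence, and Vogt [10] shows that the null space property does not suffice.

**Coding theory.** Over $\mathbb Z_2$ our algorithm is a form of bit flipping [11], and its tolerance of corrupted measurements corresponds to Spielman's error reduction [12]. The closure construction in Lemma 8 is standard in that literature; see [13], [14]. Real-valued relatives of bit flipping [15], [16], [17] need no sparsification, and the one in [16] takes $O(k)$ steps. They search for exactly equal residual entries, and are not shown to achieve (1).

**Recovery without tuning.** Some convex programs need neither $k$ nor the noise level [19]. The message-passing decoder of [18] needs neither, but is restricted to non-negative signals.

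## II. Preliminaries

### A. Expanders

Let $G$ be a bipartite graph with $n$ left vertices (columns), each of degree $d$, and $m$ right vertices (rows). Write $\Gamma(S)$ for the neighborhood of $S$.

*Definition 1:* For $\epsilon>0$, the graph $G$ is a *$(K,d,\epsilon)$-expander* if $|\Gamma(S)|\ge(1-\epsilon)d|S|$ for every set $S$ of at most $K$ columns. The *matrix of* $G$ is its adjacency matrix divided by $d$.

For $K\le n/2$, such graphs exist with $d=O(\log(n/K)/\epsilon)$ and $m=O(K\log(n/K)/\epsilon^2)$ [2].

### B. RIP

*Definition 2:* A matrix $A$ satisfies *RIP$(1,K,\delta)$* if $(1-\delta)\|v\|_1\le\|Av\|_1\le\|v\|_1$ for all $K$-sparse $v$.

The matrix of a $(K,d,\epsilon)$-expander satisfies RIP$(1,K,2\epsilon)$ [2]. Throughout, the columns of $A$ have unit $\ell_1$ norm. Normalizing the columns of an RIP(1) matrix does not increase $\delta$.

### C. Notation

From now on $\|\cdot\|$ is the $\ell_1$ norm, $|v|$ is the vector of absolute values of $v$, and $a_{ji}=|A_{ji}|$. The operator $H_k$ keeps the $k$ largest entries of a vector. For an estimate $y$ we write
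$$\Delta=x-y,\qquad r=b-Ay,\qquad F(y)=\|r\|.$$

Fix a *charge* $\lambda\in[0,1)$ and put $\alpha=(1-\lambda)/2$. An *update at $i$* replaces $y$ by $y+ze_i$, where $z$ minimizes $F(y+ze_i)+\lambda|z|$. Its *net gain* is
$$g_i(y)=F(y)-\min_z\big[F(y+ze_i)+\lambda|z|\big]\ge0.$$

The iterates are $y^0=0,y^1,\dots$, and $g^t=\max_i g_i(y^t)$. The order is *greedy* if step $t$, which produces $y^{t+1}$, has net gain $g^t$. Ties are broken arbitrarily. The greedy order with $\lambda=0$ is exactly the inner loop of SSMP. A *sweep* is a stretch of consecutive steps in which every coordinate is updated at least once, possibly with $z=0$.

## III. Formal statement of the results

All statements hold for every signal $x$ and every noise vector $\mu$, and $k\ge1$ is an integer.

*Theorem 1:* Let $A$ be the matrix of a $(K,d,\epsilon)$-expander with $\epsilon\le1/100$, and use the greedy order.

(a) If $\lambda=0$ and $K\ge5k$, then for $4k\le t\le K-k$,
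$$\|x-y^t\|\le40\big(\sigma_k(x)+\|\mu\|\big).$$

(b) If in addition $x$ is $k$-sparse and $\mu=0$, then $y^t=x$ for all $t\ge(1+8\sqrt\epsilon)k$.

(c) If $\lambda=1/5$ and $K\ge7k$, then $y^t$ satisfies (1) for all $t\ge6k$, with an absolute constant $C$.

*Theorem 2:* Let $\epsilon<\min\{\lambda,(1-\lambda)/4\}$. There is an integer $C=C(\lambda,\epsilon)$ with the following property. Let $A$ be the matrix of a $(K,d,\epsilon)$-expander, and let $s\ge0$ be an integer with $C(k+s)\le K$. For any order of updates, every iterate $y$ after the first $C\log(2k+2s)$ sweeps satisfies
$$\sigma_{Cs}(x-y)\le C\big(\sigma_k(x)+\sigma_{sd}(\mu)\big).\tag{2}$$
Moreover, if $\lambda=1/5$, $\epsilon\le1/20$ and $K\ge5k$, then every iterate after $\lceil\log_4(16k)\rceil$ sweeps satisfies
$$\|x-H_k[y]\|\le(1+O(\epsilon))\,\sigma_k(x)+O(\|\mu\|),\tag{3}$$
with absolute constants.

For $s=0$, inequality (2) is (1). Neither $k$ nor $s$ is an input, so one run satisfies (2) for all admissible pairs.

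*Theorem 3:* Use the greedy order, and suppose that either

(a) $A$ is the matrix of a $(7k,d,\epsilon)$-expander with $\epsilon<(1-\lambda)/4$, or

(b) $A$ satisfies RIP$(1,K,\delta)$ with $\delta<(1-\lambda)/6$ and $K\ge6k/(1-\lambda-6\delta)$.

Let $\eta>0$ be at least $\sigma_k(x)+\|\mu\|$. Then for some $t_0\le Ck\log(2+\|x\|/\eta)$, the iterate $y^{t_0}$ is $Ck$-sparse and $\|x-y^{t_0}\|\le C\eta$. If $\lambda>0$, the error bound also holds for all $t\ge t_0$. Here $C$ depends only on $\lambda$ and on $\epsilon$ or $\delta$.

The last theorem shows what the hypotheses are needed for.

*Theorem 4:* Let $K$ and $C$ be arbitrary positive integers.

(a) If $\epsilon>(1-\lambda)/4$, there are a $(K,d,\epsilon)$-expander and a nonzero 2-sparse $x$ such that, with $\mu=0$, no order of updates ever leaves $y=0$.

(b) If $\epsilon>\lambda$, there are a $(K,d,\epsilon)$-expander, a 2-sparse $x$, a vector $\mu$ and a cyclic order such that $\|x-y\|>C\|\mu\|$ at all times after the first sweep.

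(c) If $\lambda=0$ and $d\ge3$ is odd, there are a $(K,d,1/d)$-expander and $\mu\ne0$ such that, for $x=0$, the greedy order ends at a vector with $\|y\|\ge(d-1)\|\mu\|$.

(d) For every $\delta>0$ there are an RIP$(1,K,\delta)$ matrix and a nonzero 1-sparse $x$ such that, with $\mu=0$, a cyclic order ends with $\|x-y\|=2\|x\|$.

*Other value sets.* The proofs of Theorems 1, 2 and 3(a) use only that $|\cdot|$ is symmetric, subadditive and zero only at $0$. They therefore hold for signals with entries in any normed abelian group in which the minimum defining an update is attained. A measurement is then the sum of its neighboring entries, and its size is the norm of that sum divided by $d$. Examples are vector-valued signals, and counters that wrap around, with values in $\mathbb R/\mathbb Z$.

*What is not proved.* We do not know whether $O(k)$ steps suffice for all $\epsilon<1/4$, or whether the constant $1/6$ in Theorem 3(b) is optimal. The matrices used in the experiments of [1] have $d=8$, which is too small for Theorem 1 to apply to them.

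## IV. Algorithm

```
1) Let y = 0 and r = b
2) Repeat
    a) Pick a coordinate i (greedily, cyclically, or otherwise)
    b) Find z that minimizes ||r - z A e_i|| + lambda |z|
    c) Let y = y + z e_i and r = r - z A e_i
```

Fig. 1. Descent without sparsification.

### A. Implementation and the running time

Consider an expander and real signals. Let $\rho_1\le\dots\le\rho_d$ be the values $d\,r_j$ for $j\in\Gamma(i)$. At a point $z>0$ that exceeds exactly $f$ of these values and equals none, the objective in Fig. 1 has slope
$$2(f-\alpha d)/d,\tag{4}$$
and the situation for $z<0$ is symmetric. Hence, with $h=\lceil\alpha d\rceil$, the point of $[\rho_h,\rho_{d+1-h}]$ nearest to $0$ is a minimizer.

An update takes $O(d)$ arithmetic operations and comparisons, and a cyclic sweep takes $O(nd)$. So Theorem 2 gives (1) in time $O(nd\log(2k))$, with no priority queue.

For the greedy order, the heap implementation of [1] takes time $O((d^2n/m)(d+\log n))$ per step if all rows have degree $O(dn/m)$. Theorem 1 then gives total time $O(nd(d+\log n))$. This removes the factor $\log(\|x\|/\eta)$ from the bound in [1].

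### B. Correctness: the basic lemmas

For non-negative vectors $v\in\mathbb R^n$ and $\nu\in\mathbb R^m$, define the *overlap* of column $i$ by
$$O_i(v,\nu)=\sum_j\min\Big\{a_{ji}v_i,\ \nu_j+\sum_{i'\ne i}a_{ji'}v_{i'}\Big\}.$$
It is non-decreasing and positively homogeneous in $(v,\nu)$.

*Lemma 5:* Let $v\ge0$ be $K$-sparse. If $A$ is the matrix of a $(K,d,\epsilon)$-expander, then
$$\sum_iO_i(v,\nu)\le2\epsilon\|v\|+\|\nu\|.$$
If $A$ satisfies RIP$(1,K,\delta)$, the same holds with $\delta$ in place of $\epsilon$.

*Proof:* Fix a row $j$. Put $p_i=a_{ji}v_i$, $s_j=\sum_ip_i$ and $M_j=\max\{\max_ip_i,\ s_j/2\}$. The row contributes at most $s_j$ to the sum. Treating the largest $p_i$ separately, it also contributes at most $\nu_j+2(s_j-\max_ip_i)$. So it contributes at most $\nu_j+2(s_j-M_j)$. Since $\sum_js_j=\|v\|$, it remains to bound $\sum_jM_j$ from below.

For an expander,
$$\sum_j\max_ia_{ji}v_i=\frac1d\int_0^\infty\big|\Gamma(\{i:v_i>\tau\})\big|\,d\tau\ge(1-\epsilon)\|v\|.\tag{5}$$

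For an RIP(1) matrix, take independent random signs $\chi_i$. We claim that $\mathbb E|\sum_i\chi_ip_i|\le M_j$. If some $p_i\ge s_j/2$, the expectation equals that $p_i$. Otherwise $p$ lies in the polytope $\{0\le p_i\le s_j/2,\ \sum_ip_i=s_j\}$. The expectation is convex in $p$. It equals $s_j/2$ at every vertex, since a vertex has two entries $s_j/2$ and all others zero. This proves the claim, and so
$$\sum_jM_j\ge\mathbb E\|A(\chi_iv_i)_i\|\ge(1-\delta)\|v\|.\qquad\blacksquare$$

Inequality (5) also gives $\|Av\|\ge(1-2\epsilon)\|v\|$ for $K$-sparse $v$ in any normed group, because the size of a sum is at least twice the largest size minus the total.

*Lemma 6:* Fix $y$ and $i$, and let $\xi=r-Ae_i\Delta_i$, a vector that does not depend on $y_i$. Then
$$(1-\lambda)|\Delta_i|\le g_i(y)+2\sum_j\min\{a_{ji}|\Delta_i|,|\xi_j|\}\le g_i(y)+2O_i(|\Delta|,|\mu|).\tag{6}$$
For every $z$,
$$F(y)-F(y+ze_i)\le\sum_j\big(2\min\{a_{ji}|z|,|r_j|\}-a_{ji}|z|\big).\tag{7}$$
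Immediately after an update at $i$, we have $g_i=0$.

*Proof:* The triangle inequality gives $|p+q|-|q|\ge|p|-2\min\{|p|,|q|\}$. Take $p=A_{ji}\Delta_i$ and $q=\xi_j$, and sum over $j$. This bounds from below the decrease of $F$ under the step $z=\Delta_i$, and proves the first inequality in (6). The second holds because $\xi=\mu+\sum_{i'\neq i}Ae_{i'}\Delta_{i'}$. Taking $p=-A_{ji}z$ and $q=r_j$ gives (7).

Finally, if $z$ is a minimizer, then for every $z'$,
$$F(y+ze_i)-F(y+(z+z')e_i)\le\lambda|z+z'|-\lambda|z|\le\lambda|z'|.\qquad\blacksquare$$

Summing (6) over the support of $\Delta$ and using Lemma 5 gives the following.

*Corollary 7:* Let $\kappa=1-\lambda-4\epsilon$ for an expander, and $\kappa=1-\lambda-4\delta$ for an RIP(1) matrix. If $\Delta^t$ has at most $K$ nonzero entries, then
$$\kappa\|\Delta^t\|\le|\mathrm{supp}\,\Delta^t|\,g^t+2\|\mu\|.$$

*Lemma 8:* Let $G$ be a $(K,d,\epsilon)$-expander and let $\epsilon<\beta<1$. Let $S$ be a set of at most $k$ columns and $R_0$ a set of at most $sd$ rows. Put $k'=(\beta k+s)/(\beta-\epsilon)$ and suppose that $K\ge k'+1$. Then there is a set $T\supseteq S$ with $|T|\le k'$ such that every $i\notin T$ has at most $\beta d$ neighbors in $\Gamma(T)\cup R_0$.

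*Proof:* Start from $T=S$ and add violating columns one at a time. Each brings fewer than $(1-\beta)d$ new rows. As long as $|T|\le K$,
$$(1-\epsilon)|T|\le|S|+s+(1-\beta)(|T|-|S|),$$
which gives $|T|\le k'\le K-1$. So the process never leaves this range. ■

## V. Proof of Theorem 1

Let $\eta>0$ be any number that is at least $\sigma_k(x)+\|\mu\|$. Replace $x$ by $H_k[x]$ and move the rest of $Ax$ into the noise. Then $x$ is $k$-sparse, $\|\mu\|\le\eta$, and all errors change by at most $\eta$.

The key lemma bounds the number of steps with a large gain, however far apart the gains are in scale. The idea is that an update leaves an error at its coordinate that is dominated by the errors of other coordinates. This remains so until many of its rows have been changed, and on an expander that happens rarely.

*Lemma 9:* Let $\theta,u,w>0$ with $u+w=1-\lambda$ and $u>4\epsilon$. Suppose that $N\le K-k$ and that each of the first $N$ greedy steps has net gain above $g_*=\eta/(\theta k)$. Then
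$$N\Big(u-4\epsilon-\frac{4\epsilon u}{w^2}\Big)\le\Big(\frac uw+3\theta\Big)k.$$

*Proof:* Consider only the first $N$ steps, during which $\Delta$ is $K$-sparse. Let $c_i$ be the number of updates at $i$, so that $\|c\|=N$. These updates divide time into *epochs* of $i$, during each of which $\Delta_i$ is constant. There is one initial epoch and there are $c_i$ later ones.

An update at $i'$ *touches* the rows in $\Gamma(i')$. Call a later epoch of $i$ *disturbed* if, during it, updates at other coordinates touch at least $wd/2$ rows of $\Gamma(i)$. Call an epoch *open* if it is disturbed, or if it is initial and $x_i\ne0$. Let $Q$ be the total number of open epochs.

*Step 1: there are few open epochs.* A row $j\in\Gamma(i)$ is touched by other coordinates in at most $\min\{c_i,\sum_{i'\in\Gamma(j)\setminus\{i\}}c_{i'}\}$ later epochs of $i$. So $i$ has at most $(2/w)O_i(c,0)$ disturbed epochs. Lemma 5, applied to $c$, gives
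$$Q\le k+4\epsilon N/w.\tag{8}$$

*Step 2: open epochs account for the residual.* Consider a time $t<N$ and a number $\tau\ge g^t$. Call $i$ a *source* if its current epoch is open and $|\Delta_i|\le\tau/w$. We claim that every other $i$ satisfies
$$u|\Delta_i|\le2O_i(|\Delta|,|\mu|).\tag{9}$$

If $|\Delta_i|>\tau/w$, then $g_i\le w|\Delta_i|$, and (9) follows from (6). If the epoch is initial and not open, then $\Delta_i=0$.

In the remaining case the epoch is a later one and is not disturbed. When it began we had $g_i=0$, so
$$(1-\lambda)|\Delta_i|\le2\sum_{j\in\Gamma(i)}\min\{|\Delta_i|/d,|\xi_j|\}.$$
Since then, fewer than $wd/2$ of these $\xi_j$ have changed. Their terms contribute at most $w|\Delta_i|$ to the right side, and the other terms contribute at most $2O_i(|\Delta|,|\mu|)$. This proves (9).

Let $B$ be the sum of $|\Delta_i|$ over the sources. Summing (9) and using Lemma 5 gives $u(\|\Delta\|-B)\le4\epsilon\|\Delta\|+2\eta$. Therefore
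$$F(y^t)\le\|\Delta\|+\eta\le\frac{uB+3\eta}{u-4\epsilon}.\tag{10}$$

*Step 3: integration over scales.* For $\tau>g_*$, let $J(\tau)$ be the sum of those $g^t$, $t<N$, that are at most $\tau$. Each step contributes exactly $\int_{g^t}^\infty g^t\tau^{-2}d\tau=1$ to the integral of $J(\tau)/\tau^2$, so
$$N=\int_{g_*}^\infty J(\tau)\,\frac{d\tau}{\tau^2}.$$

If $J(\tau)>0$, let $t(\tau)$ be the first time with $g^t\le\tau$. Step $t$ lowers $F$ by at least $g^t$, so $J(\tau)\le F(y^{t(\tau)})$. Apply (10) at time $t(\tau)$.

An open epoch with error of size $e>0$ can contribute to $B$ only when $\tau\ge we$. Its total contribution to $\int B\,\tau^{-2}d\tau$ is therefore at most $\int_{we}^\infty e\,\tau^{-2}d\tau=1/w$. Hence
$$N(u-4\epsilon)\le uQ/w+3\eta/g_*=uQ/w+3\theta k.$$
Substituting (8) proves the lemma. ■

*Proof of (a):* Take $u=w=1/2$ and $\theta=1/6$. Lemma 9 gives $0.38N\le1.5k$, which rules out $N=4k$. So $g^{t_0}\le6\eta/k$ for some $t_0<4k$. By Corollary 7, $\|\Delta^{t_0}\|\le32\eta/0.96<34\eta$.

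For $t_0\le t\le K-k$, the vector $\Delta^t$ is $K$-sparse. Since $F$ never increases,
$$0.98\|\Delta^t\|\le F(y^t)+\eta\le F(y^{t_0})+\eta\le36\eta.$$
Restoring the tail of $x$ gives error at most $40\eta$. Now let $\eta$ decrease to $\sigma_k(x)+\|\mu\|$. ■

*Proof of (b):* Take $u=2\sqrt\epsilon\le1/5$ and $w=1-u$. After multiplication by $w/u$, Lemma 9 reads
$$N(1-2u-u^3/w)\le(1+3\theta w/u)k.$$
The factor on the left is at least $1-4.1\sqrt\epsilon\ge1/(1+7\sqrt\epsilon)$. For a small enough fixed $\theta$, this forces $N\le(1+8\sqrt\epsilon)k$.

So for every $\eta>0$ there is a time $t_0\le(1+8\sqrt\epsilon)k$ with $g^{t_0}\le\eta/(\theta k)$. At that time $\|\Delta^{t_0}\|=O(\eta/\theta)$ by Corollary 7. The run does not depend on $\eta$, and there are finitely many such times. Hence $\Delta=0$ at one of them. Then $F=0$, and all later steps are zero. ■

*Proof of (c):* Take $u=w=2/5$ and $\theta=1/6$. Lemma 9 gives $0.26N\le1.5k$, which rules out $N=6k$. As in (a), both $\|\Delta^{t_0}\|$ and $F(y^{t_0})$ are $O(\eta)$ for some $t_0<6k$. A step of length $|z|$ lowers $F$ by at least $\lambda|z|$. So all later steps together have length at most $5F(y^{t_0})$. ■

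## VI. Proof of Theorem 2

Let $S$ index the $k$ largest entries of $x$, and let $R_0$ index the $sd$ largest entries of $\mu$. Let $\eta>0$ be at least $\sigma_k(x)+\sigma_{sd}(\mu)$. Fix $\beta=(\epsilon+\lambda)/2$, take $T$ from Lemma 8, and put $R=\Gamma(T)\cup R_0$.

We first show that the iterates hardly move outside $T$, however long the algorithm runs. Let $D_i=\sup_t|\Delta_i^t|$ for $i\notin T$, and let $D_i=0$ for $i\in T$.

*Claim 10:* $\|D\|\le C_1\eta$, where $C_1=1+1/(\lambda-\beta)$.

*Proof:* Let $\Phi=\sum_{j\notin R}|r_j|$. Initially $\Phi\le\eta$, and updates in $T$ do not change $\Phi$. An update at $i\notin T$ with step $z$ lowers $F$ by at least $\lambda|z|$. The rows in $R$ account for at most $\beta|z|$ of this decrease, so $\Phi$ falls by at least $(\lambda-\beta)|z|$.

Since $\Phi\ge0$, the steps outside $T$ have total length at most $\eta/(\lambda-\beta)$. The initial error outside $T$ is at most $\eta$. ■

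We now treat the coordinates outside $T$ as noise. Put $\nu=|\mu|+AD$. Each of them has at most $\beta d$ neighbors in $\Gamma(T)$, so
$$\sum_{j\in\Gamma(T)\setminus R_0}\nu_j\le\zeta:=\sigma_{sd}(\mu)+\beta C_1\eta.$$

Fix $\tau>0$. For $i\in T$, let $P_i^\ell$ be the supremum of $\min\{|\Delta_i|,\tau\}$ over all iterates from the end of sweep $\ell$ onward. For $i\notin T$ let $P^\ell_i=0$. Truncating at $\tau$ is what removes the dependence on the dynamic range.

*Claim 11:* $\alpha\|P^{\ell+1}\|\le2\epsilon\|P^\ell\|+s\tau+\zeta$.

*Proof:* Let $i\in T$. Any value of $\Delta_i$ that occurs from the end of sweep $\ell+1$ onward was produced by an update made after sweep $\ell$. Right after that update, Lemma 6 gives
$$\alpha|\Delta_i|\le\sum_{j\in\Gamma(i)}\min\{|\Delta_i|/d,\ |\xi_j|\}.$$
The right side is a concave function of $|\Delta_i|$ that vanishes at $0$. So the inequality remains true when $|\Delta_i|$ is replaced by the smaller number $p=\min\{|\Delta_i|,\tau\}$, and $p\le P_i^\ell$.

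At that moment,
$$|\xi_j|\le\nu_j+\frac1d\sum_{i'\in T\cap\Gamma(j),\ i'\ne i}|\Delta_{i'}|.$$
Since $p\le\tau$, capping each term of this bound at $\tau/d$ does not change its minimum with $p/d$. Put $\nu'_j=\min\{\nu_j,\tau/d\}$ on $\Gamma(T)$ and $\nu'_j=0$ elsewhere. We obtain $\alpha P_i^{\ell+1}\le O_i(P^\ell,\nu')$.

Sum over $i$, apply Lemma 5, and use $\|\nu'\|\le s\tau+\zeta$. ■

By hypothesis $2\epsilon<\alpha$, and clearly $\|P^0\|\le|T|\tau$. Put $C_2=1/(\alpha-2\epsilon)$. Once $(2\epsilon/\alpha)^\ell|T|\le1/4$, which takes $O(\log(2k+2s))$ sweeps, Claim 11 gives
$$\|P^\ell\|\le\tau/4+C_2(s\tau+\zeta).$$
The number of sweeps does not depend on $\tau$, so we may choose $\tau$ freely.

If $s=0$, take $\tau=4C_2\zeta$. Then $\|P^\ell\|\le\tau/2$, so no entry is truncated, and
$$\|\Delta_T\|\le2C_2\zeta.\tag{11}$$

If $s\ge1$, take $\tau=\zeta/s$. Then $\|P^\ell\|\le3C_2\zeta=3C_2s\tau$. So at most $3C_2s$ coordinates of $T$ have error $\tau$ or more, and the other errors in $T$ sum to at most $3C_2\zeta$.

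Adding the bound of Claim 10 and letting $\eta$ decrease proves (2).

To prove (3), fix an iterate $y$ after $\lceil\log_4(16k)\rceil$ sweeps, and let $U$ index its $k$ largest entries. Repeat the argument with $s=0$ and $\beta=2\epsilon$, starting Lemma 8 from $S\cup U$. Then $|T|\le4k$, $C_1\le11$, $C_2\le10/3$ and $2\epsilon/\alpha\le1/4$. So (11) applies to $y$ and gives $\|\Delta_T\|=O(\|\mu\|+\epsilon\eta)$. Since $\|y_U\|\ge\|y_S\|$,
$$\|x-H_k[y]\|=\sigma_k(x)+\|x_S\|-\|x_U\|+\|\Delta_U\|\le\sigma_k(x)+3\|\Delta_T\|.$$
This proves (3). ■

## VII. Proof of Theorem 3

As in Section V, assume that $x$ is $k$-sparse with support $S$ and that $\|\mu\|\le\eta$. Let $t_0$ be the first time with $g^t\le\eta/k$. It exists because each earlier step lowers $F$ by more than $\eta/k$.

*Lemma 12:* The set $S$ and the coordinates updated before time $t_0$ together number at most $ck$. Here $c=6$ in case (a), and $c=5/(1-\lambda-6\delta)$ in case (b).

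*Proof in case (a):* Let $R_0=\{j:|\mu_j|>\eta/(kd)\}$, which has at most $kd$ elements. Lemma 8 with $\beta=1/2$ and $s=k$ gives a set $T$ with $|T|\le6k$.

Suppose that $y$ is supported in $T$ and that $i\notin T$. Then $f\ge d/2$ rows of $\Gamma(i)$ lie outside $\Gamma(T)\cup R_0$, and these rows have $|r_j|\le\eta/(kd)$. By (7), a step $z$ at $i$ lowers $F$ by at most
$$\frac{d-2f}{d}|z|+\frac{2f}{d}\min\{|z|,\eta/k\}\le\eta/k.$$
So no coordinate outside $T$ is chosen before time $t_0$. ■

*Proof in case (b):* Fix $t_1<t_0$. Let $T$ consist of $S$ and the coordinates updated in steps $0,\dots,t_1$. We show that $|T|\le K$ implies $|T|\le ck$. Since $ck\le K-1$ and $T$ grows by at most one element per step, the lemma follows by induction on $t_1$.

We measure the errors in units of the current gain. For $i\in T\setminus S$, let $z_i$ be its first step, made at time $t(i)$, and put $V_i=|z_i|/g^{t(i)}$. A step gains at most its length, so $V_i\ge1$. Put $V_i=0$ for all other $i$, and define
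$$W_i=\max\Big\{V_i,\ \max_{t\le t_1}\frac{|\Delta_i^t|}{g^t}\Big\},\qquad\nu=\frac k\eta|\mu|,\qquad O_i=O_i(W,\nu).$$
The vector $W$ is supported in $T$, and $\|\nu\|\le k$. For every $t\le t_1$ we have $|\Delta^t|\le g^tW$ and $|\mu|\le g^t\nu$ entrywise. Dividing (6) by $g^t$ gives
$$(1-\lambda)|\Delta_i^t|/g^t\le1+2O_i.\tag{12}$$

Let $i\in T\setminus S$. At time $t(i)$ we have $\Delta_i=0$, so $|r_j|\le|\mu_j|+\sum_{i'\ne i}a_{ji'}|\Delta_{i'}|$. Apply (7) to the step $z_i$, which lowers $F$ by at least $g^{t(i)}$, and divide by $g^{t(i)}$. This gives $1+V_i\le2O_i$. In particular $O_i\ge1$ and $V_i\le2O_i$. Together with (12), these imply $(1-\lambda)W_i\le3O_i$.

For $i\in S$, inequality (12) gives $(1-\lambda)W_i\le1+3O_i$. Summing over $T$ and applying Lemma 5 to $W$, we get
$$(1-\lambda)\|W\|\le k+3(2\delta\|W\|+k).$$
Hence $|T\setminus S|\le\|W\|\le4k/(1-\lambda-6\delta)$, and so $|T|\le ck$. ■

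By Lemma 12 and Corollary 7, we have $\kappa\|\Delta^t\|\le ck\,g^t+2\eta$ for all $t\le t_0$. At $t=t_0$ this gives $\|\Delta^{t_0}\|\le(c+2)\eta/\kappa$.

For $t<t_0$ we have $\eta<kg^t$, and therefore
$$F(y^t)\le\|\Delta^t\|+\eta\le(c+3)k\,g^t/\kappa.$$
Each such step multiplies $F$ by at most $1-\kappa/((c+3)k)$. Initially $F\le\|x\|+\eta$, and once $F\le\eta$, at most $k$ further steps can precede $t_0$. This proves the bound on $t_0$.

If $\lambda>0$, all later steps together have length at most $F(y^{t_0})/\lambda=O(\eta)$. ■

## VIII. Proof of Theorem 4

In (b) and (c) the columns are mostly the vertices of an auxiliary graph. Each edge is a row shared by its two ends, and a *private* row belongs to one column only. Residuals are quoted after multiplication by $d$.

We may assume that the auxiliary graph has girth above $K$, by passing to a finite cover. Indeed, giving each edge its own generator of $\mathbb Z_2^E$ defines a cover with at least twice the girth. Any set $S$ of at most $K$ vertices then spans at most $|S|$ edges. The graphs below have layers $V_1,V_2,\dots$, and we write $s_l=(-1)^l$.

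*Proof of (a):* Choose integers $p\le d$ with $\alpha d<p\le2\epsilon d$. Let two columns share $p$ rows, and let all other rows be private. This is a $(K,d,\epsilon)$-expander.

For $x=e_1-e_2$, the shared rows have zero residual at $y=0$. A step $z\ne0$ at either column raises $F+\lambda|z|$ by at least $2(p-\alpha d)|z|/d>0$. Any other column has only zero residuals. ■

*Proof of (b):* If $\lambda\ge1/5$, then $\epsilon>(1-\lambda)/4$ and (a) applies. Otherwise choose $d$ large, and choose an integer $a<d/5$ with $\lambda d+1<a\le\epsilon d-1$ and $d-a$ odd. Put $p=(d-a-1)/2$ and $q=p+1$. Then
$$a+p+q=d,\qquad a<\alpha d,\qquad q<\alpha d<p+q.$$

Take layers $V_1,\dots,V_{2L}$, where $|V_l|=|V_{2L+1-l}|$ is proportional to $(q/p)^l$ for $l\le L$. Each vertex has $p$ edges to the adjacent layer on the side of the nearer end, and $q$ edges to the other adjacent layer. In $V_1$ and $V_{2L}$ the $p$ edges are replaced by private rows. These rows carry noise $s_l/d$, and there is no other noise.

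Add two columns $u_+$ and $u_-$. Each has $d-a$ private rows and $a$ *anchor* rows. Join every vertex of $V_l$ to the anchor rows of the column with sign $s_l$. Even without the anchor rows, a set $S$ of at most $K$ columns has at least $(d-a-1)|S|$ neighbors. So we have a $(K,d,\epsilon)$-expander.

Let $x$ equal $\pm h$ at $u_\pm$ and zero elsewhere, with $h>n+1$. Use the cyclic order
$$V_1,\dots,V_L,\ V_{2L},\dots,V_{L+1},\ u_+,\ u_-.$$

We show by induction that in the first sweep each vertex of $V_l$ moves by $s_l$. When its turn comes, its residuals, multiplied by $s_l$, equal $1$ on its $p$ outer rows. They equal $0$ or $1$ on its $q$ inner rows, and exceed $1$ on the anchor rows. By (4), the unique minimizer is $s_l$.

Next, $u_\pm$ moves by $\pm h$, again by (4) and because $a<\alpha d$. Now the residual vanishes outside the anchor rows. Every column has at least $d-a>\alpha d$ zero residuals, so nothing moves again.

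The error is at least $|V_L|=(q/p)^{L-1}|V_1|$, whereas $\|\mu\|\le|V_1|$. Take $L$ large. ■

*Proof of (c):* Put $p=(d+1)/2$ and $q=p-1$. Take layers $V_1,\dots,V_L$ with $|V_{l+1}|=(q/p)|V_l|$. Each vertex has $p$ backward rows and $q$ forward rows. These are edges to the adjacent layers, or private rows at the two ends. This is a $(K,d,1/d)$-expander. Put noise $s_1/d$ on the backward rows of $V_1$.

Since $d$ is odd and $\lambda=0$, the step at a vertex is the median of its residuals. By induction, a vertex of $V_l$ has a nonzero median exactly when it has not moved and all its predecessors have. That median is $s_l$. So every vertex eventually moves once, and in the end
$$\|y\|=p\big(1-(q/p)^L\big)|V_1|=d\big(1-(q/p)^L\big)\|\mu\|.$$
Take $L$ large. ■

The order of this loss is exact. For real signals and odd $d$, a median step lowers $F$ by at least $|z|/d$. So under the hypotheses of Theorem 3(a) with $\lambda=0$, the error remains $O(d\eta)$ at all times after $t_0$.

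*Proof of (d):* Append the column $(1/m,\dots,1/m)$ to the $m\times m$ identity matrix. The result satisfies RIP$(1,K,2K/m)$, and we take $m\ge2K/\delta$. Let $x=e_{m+1}$. Updating the first $m$ coordinates sets each of them to $1/m$ and makes the residual zero. The error is then $2$, and nothing moves again. ■

Finally, Theorem 1 cannot be extended to all RIP(1) matrices. For $0<\delta<1$, the two columns $(1-\delta/2,\delta/2)$ and $(\delta/2,1-\delta/2)$ satisfy RIP(1) with constant $\delta$. With $\lambda=0$ and $\mu=0$, an update sets the error at its coordinate to $-\delta/(2-\delta)$ times the error at the other coordinate. For $x=(1,1)$ the error therefore never becomes zero.
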